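\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem*{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ad}{ad}

\title{Deciding Exact Mean and Covariance Propagation for\\ Discrete-Time Stochastic Polynomial Systems with Algebraic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
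\maketitle

\begin{abstract}
We study when truncated Carleman linearization, or any other finite linear recursion, computes moments of a discrete-time stochastic polynomial system without error, at all times and from all initial states. The random coefficients are i.i.d.\ in time and have finite moments. The Zariski closure of their support and a polynomial output are specified with algebraic numbers. We give an algorithm that decides whether the mean and covariance of the output can be propagated exactly and, if so, returns the least sufficient truncation limit. The dimension, degree, and dependency structure are arbitrary, the noise may be discrete or continuous, and the dynamics need not be invertible. We then prove that the same question for the mean alone is undecidable, already for quadratic systems with finitely many rational modes. We do not bound the running time of the algorithm.
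\end{abstract}

\section{Introduction}

Probabilistic safety analysis often rests on the mean and covariance of a few quantities, such as the position of a vehicle. For linear systems, these moments obey a finite linear recursion that is exact over any horizon. For stochastic polynomial systems, Pruekprasert et al.\ (2020, 2024) obtain an infinite linear recursion by Carleman linearization and then truncate it. They prove exactness over a horizon logarithmic in the truncation limit, and bound the error afterwards.

Some nonlinear systems do much better: one fixed truncation is exact forever, so moment propagation works just as in the linear case. We ask whether these systems can be recognized. A positive instance can be confirmed by expanding the moment equations until they close. The difficulty is to know when to give up, because cancellations may stop the growth of the equations at a very late stage.

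In this paper, we answer the question for systems with i.i.d.\ coefficients that have finite moments and are specified by algebraic data. Exactness is always required for all times and all initial states.
\begin{itemize}
\item For any polynomial output, it is \emph{decidable} whether its mean and covariance can be propagated exactly (Theorem~\ref{thm:main}). The output may be the whole state, or a quantity whose moments close although those of the state do not.
\item It is \emph{undecidable} whether the mean alone can be propagated exactly (Theorem~\ref{thm:mean}).
\end{itemize}

The covariance matters because squares cannot cancel in expectation. This reduces the first problem to deciding whether the output, composed with all possible sequences of update maps, spans a finite-dimensional space. We solve that problem in two steps. For the iterates of one map, we compute finitely many candidates for the leading term $t^m\lambda^t$ of a closed form, without knowing whether a closed form exists. We then show that an infinite-dimensional span is always witnessed by the iterates of one operator, provided that closed forms may be evaluated at non-integer times. We illustrate the results on small examples.

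Sufficient conditions for exact moment equations are known in robotics (Jasour et al., 2021) and in program analysis (Bartocci et al., 2019; Moosbrugger et al., 2022), where cycles of nonlinear dependencies are usually excluded. Amrollahi et al.\ (2023) search for closed forms in the presence of such cycles. Feng et al.\ (2026) give a closure procedure for stochastic differential equations, with a condition for termination that is sufficient but not necessary. Finite-dimensional observation spaces are classical in realization theory (Sontag, 1979, 2026). Polynomial maps whose iterates have bounded degree were studied by Furter and Maubach (2007), and Furter (1999) gave an effective criterion for automorphisms of the plane. In continuous time, Belabbas (2026) shows that a polynomial control-affine system has an exact finite bilinear lifting of its state precisely when its Lie algebra consists of locally finite derivations. Our Lemma~\ref{lem:lie} is a function-field version of the rigidity theorem behind that result; see also Bezushchak et al.\ (2024) and Kraft and Zaidenberg (2024). Our passage from groups to semigroups adapts the rank induction of Hrushovski et al.\ (2018) for matrices. We know of no published decision procedure for the problem treated here.

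Section~\ref{sec:setup} states the problem and the results. Section~\ref{sec:orbit} treats one orbit, and Section~\ref{sec:all} treats all noise sequences. Section~\ref{sec:mean} proves undecidability for the mean. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notations.} We write $x=(x_1,\dots,x_n)$, and $v^{[j]}$ is the $j$th Kronecker power of $v$. We fix a copy $k\subset\C$ of the algebraic closure of $\Q(u_1,u_2,\dots)$, where the $u_i$ are algebraically independent. Arithmetic and factorization over $k$ are effective. A linear operator $g$ is \emph{locally finite} if $\spn\{g^t\varphi: t\in\N\}$ is finite-dimensional for every $\varphi$. We use two standard facts repeatedly. A subextension of a finitely generated field extension is finitely generated. A surjective algebra homomorphism between domains of finite transcendence degree is injective if and only if it preserves the transcendence degree.

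\section{Exact Moment Propagation for Stochastic Polynomial Systems}
\label{sec:setup}

In this section, we define exact propagation and reduce it to an algebraic condition.

\subsection{Systems and Truncation}

We consider the system
\begin{equation}\label{eq:system}
x(t+1)=f_t(x(t))=\sum_{i=0}^{d}F_i(t)\,x^{[i]}(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
with a real polynomial output $h(x(t))$, which may be vector-valued.

\begin{assum}\label{as:iid}
The random maps $f_t$ are i.i.d.\ and independent of $x_0$. Their coefficients have finite moments of all orders.
\end{assum}

Let $Z$ be the Zariski closure of the support of $f_0$ in the complex vector space of polynomial maps of degree at most $d$.

\begin{assum}\label{as:alg}
The output $h$ and a finite set of equations defining $Z$ are given, and their coefficients are algebraic numbers.
\end{assum}

For instance, let the entries of the $F_i(t)$ be polynomials with algebraic coefficients in independent scalar noises. If each noise has infinite support, or takes finitely many known algebraic values, then $Z$ is obtained by elimination. This covers uniform, Gaussian, and Bernoulli noise.

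For a polynomial $p$, put $\PP p(x)=\E[p(f_0(x))]$, so that $\E[p(x(t))\mid x_0]=\PP^tp(x_0)$. Let $\Pi_N$ delete all terms of degree above $N$. The truncated Carleman system of Pruekprasert et al.\ (2020), with limit $N\ge\deg p$, approximates $\E[p(x(t))]$ by $\E[(\Pi_N\PP)^tp(x_0)]$.

\begin{defn}
The expectation of $p$ is \emph{exactly propagated} if there are a square matrix $M$, a row vector $c$, and a vector-valued function $\Phi$ such that $\PP^tp(x_0)=cM^t\Phi(x_0)$ for all $t\in\N$ and $x_0\in\R^n$. The mean is exactly propagated if this holds for all entries of $h$. The mean and covariance are exactly propagated if it holds for all entries of $h$ and $h^{[2]}$.
\end{defn}

No regularity of $\Phi$ is required. By induction on $t$,
\begin{equation}\label{eq:exact}
(\Pi_N\PP)^tp=\PP^tp\ \text{ for all }t\quad\Longleftrightarrow\quad \deg\PP^tp\le N\ \text{ for all }t.
\end{equation}
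Exact propagation forces the polynomials $\PP^tp$ to span a finite-dimensional space. It is therefore equivalent to $\sup_t\deg\PP^tp<\infty$, and to exactness of some truncated Carleman system.

\subsection{The Observation Space}

Define
\[
W=\spn_\C\{h_i\circ z_t\circ\dots\circ z_1 : t\in\N,\ z_1,\dots,z_t\in Z,\ h_i\text{ an entry of }h\},
\]
and let $d_W\le\infty$ be the supremum of the degrees in $W$. We assume $h\neq0$.

\begin{prop}\label{prop:W}
Under Assumption~\ref{as:iid}, the mean and covariance are exactly propagated if and only if $\dim W<\infty$. In that case, the least truncation limit that is exact for both is $2d_W$, and the limit $jd_W$ is exact for the $j$th moments of the output.
\end{prop}

\begin{proof}
If $d_W<\infty$, the entries of $\PP^th^{[j]}$ have degree at most $jd_W$, and \eqref{eq:exact} applies.

For the converse, fix $t$ such that the compositions $h\circ z_t\circ\dots\circ z_1$ are not all zero, and let $d_t$ be their largest degree. Let $\eta(x;z_1,\dots,z_t)$ be their homogeneous part of degree $d_t$. By Zariski density, $\eta$ is nonzero at some point of the support of $(f_0,\dots,f_{t-1})$. Hence $\E\|\eta(x;f_0,\dots,f_{t-1})\|^2$ is a nonzero polynomial. It is the part of degree $2d_t$ of $\PP^t\|h\|^2$. Thus $\sup_t\deg\PP^t\|h\|^2=2d_W$, which proves the remaining claims.
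\end{proof}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
There is an algorithm that, given $h$ and $Z$ as in Assumption~\ref{as:alg}, decides whether $\dim W<\infty$ and, if so, computes a basis of $W$. Consequently, under Assumptions~\ref{as:iid} and~\ref{as:alg}, it is decidable whether the mean and covariance of the output are exactly propagated. When they are, the least exact truncation limit is computable.
\end{theorem}

The first assertion holds for any algebraic set $Z$ of polynomial maps defined over $\overline\Q$. It therefore applies also to polynomial systems with control inputs in place of noise.

\begin{theorem}\label{thm:mean}
It is undecidable whether the mean is exactly propagated. This holds even if $f_t$ is drawn uniformly from a finite list of maps of degree at most two, with rational coefficients, that preserve $[-1,1]^n$. The dimension $n$ is part of the input, and $h$ may be taken to be one coordinate or the whole state.
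\end{theorem}

\section{A Finiteness Test for One Orbit}
\label{sec:orbit}

We will need to test operators that do not come from maps of the state space. We therefore prove the following general statement.

\begin{prop}\label{prop:orbit}
There is an algorithm with the following property. Let $\sigma$ be an endomorphism of a subalgebra of $\C[x]$, and let $\varphi$ be an element such that all $\varphi_j=\sigma^j\varphi$ lie in $k[x]$. After querying finitely many $\varphi_j$, the algorithm halts and decides whether $V=\spn_k\{\varphi_j:j\in\N\}$ is finite-dimensional.
\end{prop}

The kernels of the powers of $\sigma$ form an increasing chain of prime ideals, which is constant once two consecutive terms agree. Each strict inclusion lowers the transcendence degree of the quotient, so $\ker\sigma^n=\ker\sigma^{n+1}$. After replacing $\varphi$ by $\varphi_n$, we may assume that $\sigma$ is injective on $B=k[\varphi_0,\varphi_1,\dots]$. Then $\sigma$ extends to the fraction field $K\subset k(x)$ of $B$. We may also assume $\varphi\ne0$.

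Since $K$ is finitely generated over $k$, a search finds an index $l\ge1$ and a rational expression for $\varphi_l$ in $\varphi_0,\dots,\varphi_{l-1}$. Let $F$ be the field generated by the coefficients of this expression and of these $l$ polynomials. Then $K_F=F(\varphi_0,\dots,\varphi_{l-1})$ is stable under $\sigma$, and all $\varphi_j$ lie in $F[x]$.

When $V$ is finite-dimensional, let $\Lambda\subset k^*$ be the group generated by the eigenvalues of $\sigma$ on $V$.

\subsection{Removing Roots of Unity}

We use a consequence of the twisted Lang--Weil theorem (Hrushovski, 2004; Varshavsky, 2018): \emph{if $U$ is a dense open subset of an irreducible variety $X$ over $\overline{\mathbb F}_p$, then every dominant morphism $U\to X$ has a periodic orbit contained in $U$.} Amerik (2011) used it in a similar way. The congruence argument below follows Bass and Lubotzky (1983).

\begin{lemma}\label{lem:period}
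One can compute $\ell\ge1$ such that $\sigma^\ell$ fixes every $\sigma$-periodic element of $K_F$.
\end{lemma}

\begin{proof}
Choose an explicitly presented, finitely generated ring $R$ with fraction field $K_F$. We search for a maximal ideal $\mm$ and an integer $\ell_1\ge1$ such that
\begin{equation}\label{eq:cong}
\sigma^{\ell_1}r-r\in\mm^2R_\mm\quad\text{for each generator }r\text{ of }R.
\end{equation}
Any valid instance of \eqref{eq:cong} has a finite certificate.

Such pairs exist in every large residue characteristic $p$. Indeed, $K_F/\sigma K_F$ is finite and separable, so $\sigma$ defines an \'etale morphism from a dense open set $U\subset\operatorname{Spec}R$ to $\operatorname{Spec}R$. For large $p$, the fiber over $\overline{\mathbb F}_p$ is nonempty and $U$ is dense in it. Each component of this fiber maps dominantly to a component, so some iterate maps some component dominantly to itself. The quoted theorem gives a periodic orbit in $U$. At the corresponding $\mm$, a power of $\sigma$ is an \'etale local endomorphism of $R_\mm$. It permutes the finite ring $R_\mm/\mm^2R_\mm$, so a further power satisfies \eqref{eq:cong}.

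Suppose \eqref{eq:cong} holds and put $\tau=\sigma^{\ell_1}$. Then $\tau$ preserves $R_\mm$, and $\tau-1$ maps $\mm^iR_\mm$ into $\mm^{i+1}R_\mm$. Thus $\tau$ has $p$-power order on each finite quotient $R_\mm/\mm^iR_\mm$, and $\tau^{p^j}\to1$ in the $\mm$-adic topology.

Let $a/b$ be periodic, with $a,b\in R$. If its period under $\tau$ were not a power of $p$, then $\tau^{p^j}(a/b)$ would equal a fixed $a'/b'\ne a/b$ for infinitely many $j$. Taking the limit in $\tau^{p^j}(a)\,b'=a'\,\tau^{p^j}(b)$ gives $ab'=a'b$, a contradiction. So the period is a power of $p$. We find pairs \eqref{eq:cong} for two different primes and let $\ell$ be the product of their exponents.
\end{proof}

Suppose $V$ is finite-dimensional. Every $\lambda\in\Lambda$ has an eigenfunction in $K_F\otimes_F\overline F$, obtained by multiplying and dividing eigenvectors. If $\lambda$ is a root of unity, the coordinates of this function in an $F$-basis of $\overline F$ are periodic, so $\lambda^\ell=1$.

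Replacing $\sigma$ by $\sigma^\ell$ does not change whether $V$ is finite-dimensional. We make this replacement and redefine $V,B,K,\Lambda$ accordingly. From now on,
\begin{equation}\label{eq:free}
\dim V<\infty\quad\Longrightarrow\quad\Lambda\cong\Z^s\ \text{ with }s\le n.
\end{equation}
To see that $s\le n$, take eigenvectors with multiplicatively independent eigenvalues. Their monomials have distinct eigenvalues, so the eigenvectors are algebraically independent.

\subsection{Computing Candidates for Limits}

Let $t$ now be an indeterminate. Put $E=K(t)$, extend $\sigma$ by $\sigma t=t+1$, and define
\[
\theta=t(\sigma-1).
\]
We write $dz$ for the differential of $z\in E$ over $k(t)$. Linear relations between differentials can be computed from gradients with respect to $x$.

The next lemma says that a suitable differential relation leaves only finitely many possible limits for $z$. It is close in spirit to the finiteness of asymptotic critical values (Kurdyka et al., 2000).

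\begin{lemma}\label{lem:rigid}
Let $z,a_j,b_j\in E$ satisfy $dz=\sum_{j=1}^\rho a_j\,db_j$. Let $R=k[z,1/t,a_1,\dots,a_\rho,b_1,\dots,b_\rho]$, and let $I$ be the ideal of $R$ generated by $1/t,b_1,\dots,b_\rho$. Then $q(z)\in I$ for some nonzero $q\in k[X]$.
\end{lemma}

\begin{proof}
Otherwise some prime $\mathfrak p\supset I$ avoids $\{q(z):q\neq0\}$. Then $z$ is transcendental over $k$ and $k(z)\subset R_{\mathfrak p}$. Some discrete valuation ring of $E$ dominates $R_{\mathfrak p}$ (Stacks Project, Tag 00PH). In characteristic zero, its completion has a coefficient field containing $k(z)$. Let $\kappa$ be an algebraic closure of that field.

We obtain an embedding $E\subset\kappa((s))$ with $z\in\kappa$, $a_j\in\kappa[[s]]$, and $b_j,1/t\in s\kappa[[s]]$. After changing the uniformizer, $1/t$ is a power of $s$. Choose a $k$-derivation $\partial$ of $\kappa$ with $\partial z=1$, and apply it coefficientwise to $\kappa((s))$. It kills $k(t)$ and preserves $s\kappa[[s]]$. Hence $1=\partial z=\sum a_j\partial b_j\in s\kappa[[s]]$, a contradiction.
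\end{proof}

For $z\in E$, let $\rho\le n$ be maximal such that $d(\theta z),\dots,d(\theta^\rho z)$ are linearly independent. We call $z$ \emph{admissible} if
\begin{equation}\label{eq:adm}
dz=\sum_{j=1}^\rho a_j\,d(\theta^jz)
\end{equation}
for some, necessarily unique, $a_j\in E$. Admissibility is decidable. For admissible $z$, exhaustive search finds a polynomial as in Lemma~\ref{lem:rigid} with $b_j=\theta^jz$. We denote it by $q_z$. This computation terminates whether or not $V$ is finite-dimensional.

For the rest of this subsection, suppose $\dim V<\infty$. Every $\psi\in B$ then has a unique closed form
\[
\sigma^t\psi=\sum_{\lambda\in\Lambda,\ m\in\N}\gamma_{\lambda,m}(x)\,t^m\lambda^t\qquad(t\in\N).
\]
Expressions of this form with coefficients in $k(x)$ make up a domain, by \eqref{eq:free}. Let $\LL$ be its fraction field. It carries the shift $S\colon t\mapsto t+1$, which fixes $k(x)$, and the derivations $\partial_i=\partial/\partial x_i$, which commute with $S$. On $\LL$ we put $\theta=t(S-1)$.

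Taking closed forms defines a homomorphism $\iota\colon B[t]\to\LL$ with $\iota\sigma=S\iota$. It is injective: if $\iota(\sum_i t^i\psi_i)=0$, then $\sigma^j(\sum_i j^i\psi_i)=0$ for all $j\in\N$, so all $\psi_i$ vanish. Thus $\iota$ extends to $E$.

A transcendence basis of $K$ chosen in $B$ has independent gradients. So does its image under $\iota$, as evaluation at $t=0$ shows. Consequently, $dz\mapsto\nabla\iota(z)$ is injective after extending scalars to $\LL$. In other words, differentials in $E$ and the corresponding gradients in $\LL$ satisfy the same linear relations.

Fix any total order on the group $\Lambda$. Order the monomials $t^m\lambda^t$ lexicographically by $(\lambda,m)$. Every nonzero $y\in\LL$ has a leading term $\gamma t^m\lambda^t$, with $m\in\Z$. We call $y$ \emph{bounded} if $(\lambda,m)\le(1,0)$ and \emph{small} if $(\lambda,m)<(1,0)$; zero is both. The bounded elements form a ring, in which the small ones form an ideal. Both sets are preserved by $S$ and by the $\partial_i$. Expanding the numerator and denominator of $y$ gives
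\begin{equation}\label{eq:ratio}
\frac{Sy}{y}=\lambda\Bigl(1+\frac{m+\eta}{t}\Bigr),\qquad
\frac{\theta y}{y}=(\lambda-1)t+\lambda(m+\eta),\qquad\eta\text{ small}.
\end{equation}
If $y\ne0$ is small, it follows that $\theta y$ is nonzero and small, and that $y/\theta y$ is bounded. Every bounded element is the sum of an element of $k(x)$ and a small one. Hence $\theta$ maps bounded elements to small ones. Together with \eqref{eq:ratio}, this also shows that the fixed field of $S$ is $k(x)$.

\begin{lemma}\label{lem:limit}
Suppose $\dim V<\infty$. If $z\in E$, $c\in k$, and $\iota(z)-c$ is small, then $z$ is admissible and $q_z(c)=0$.
\end{lemma}

\begin{proof}
We first claim that any $r$-dimensional $k(x)$-space $Y$ of small elements is killed by an operator
\[
1-\sum_{j=1}^r\alpha_j\theta^j\quad\text{with bounded }\alpha_j.
\]
For nonzero $y\in Y$, the operator $1-(y/\theta y)\theta$ kills $y$ and maps $Y$ onto a space of small elements of lower dimension. The claim follows by induction. The composite has the required form because $\theta\circ\alpha=(S\alpha)\theta+\theta\alpha$, where $S\alpha$ and $\theta\alpha$ are bounded whenever $\alpha$ is.

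Apply the claim to the span $Y$ of the small elements $\partial_i\iota(z)$. This gives
\[
\nabla\iota(z)=\sum_{j=1}^r\alpha_j\nabla\theta^j\iota(z).
\]
The $r$ gradients on the right are independent. Otherwise a nonzero operator $\sum_{j=1}^r\beta_j\theta^j$ would kill both $Y$ and $1\notin Y$. But the solutions of a nonzero linear difference equation of order at most $r$ have dimension at most $r$ over the fixed field.

Thus $r\le\rho$ and $z$ is admissible. By uniqueness in \eqref{eq:adm}, each $\iota(a_j)$ is $\alpha_j$ or zero, and so is bounded. The elements $1/t$ and $\theta^j\iota(z)$, $j\ge1$, are small. Hence $q_z(\iota(z))$ is small. So is the constant $q_z(c)$, which must therefore vanish.
\end{proof}

\subsection{The Test}

\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
Suppose for the moment that $\dim V<\infty$. Let $0\ne\psi\in V$, and let $\gamma t^m\lambda^t$ be the leading term of $\iota(\psi)$. Put
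\[
z(\psi)=\frac{\sigma\psi}{\psi},\qquad z(\psi,\lambda)=t\Bigl(\frac{\sigma\psi}{\lambda\psi}-1\Bigr).
\]
By \eqref{eq:ratio} and Lemma~\ref{lem:limit}, both are admissible, and
\begin{equation}\label{eq:cand}
q_{z(\psi)}(\lambda)=0,\qquad q_{z(\psi,\lambda)}(m)=0.
\end{equation}

\emph{Bounding the number of eigenvalues.} The eigenvalues on $V$ are the $\lambda$ that occur in $\iota(\varphi)$. Each vertex of their convex hull in $\Lambda\otimes\R$ is the largest eigenvalue for some order on $\Lambda$. Since $q=q_{z(\varphi)}$ does not depend on the order, every vertex is a root of $q$.

Enlarge $F$ so that it contains the coefficients of $q$ and is finite over $\Q(u)$, for a finite tuple $u$ of the indeterminates. The absolute Galois group of $F$ acts on $\Lambda$ through a finite subgroup of $\mathrm{GL}_s(\Z)$. Such a subgroup embeds in $\mathrm{GL}_s(\mathbb F_3)$. Every eigenvalue therefore has degree at most $D=3^{n^2}[F:\Q(u)]$ over $\Q(u)$.

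Compute a nonzero $c\in\Z[u]$ and a monic $\omega\in\Z[u][X]$ that vanishes at $c\mu$ for all roots $\mu$ of $q$. An eigenvalue $\lambda$ is a rational convex combination of vertices. So for some $b\ge1$, the power $(c\lambda)^b$ is a product of $b$ roots of $\omega$, and the same holds for its conjugates. Thus $c\lambda$ is integral over $\Z[u]$, and its minimal polynomial lies in $\Z[u][X]$.

At any complex value of $u$, the roots of this minimal polynomial have modulus at most
\[
M(u)=\|\omega\|_1\max(1,\|u\|_\infty)^{\deg\omega},
\]
since this bounds the roots of $\omega$. Here $\|\omega\|_1$ is the sum of the absolute values of its integer coefficients. The coefficients of the minimal polynomial are thus bounded by $(2M(u))^D$. By Cauchy's estimates, they are integer polynomials of degree at most $D\deg\omega$ and height at most $(2\|\omega\|_1)^D$. Counting the possibilities gives a computable bound $\nu$ on the number of distinct eigenvalues.

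\emph{Removing eigenvalues.} For $\psi\ne0$, let $Q_\psi(X)=\prod(X-\lambda)^{m+1}$. The product runs over the finitely many pairs $(\lambda,m)\in k^*\times\N$ for which $z(\psi,\lambda)$ is admissible and \eqref{eq:cand} holds. The true leading pair is among them. Hence the closed form of $Q_\psi(\sigma)\psi$ involves strictly fewer eigenvalues than that of $\psi$.

The algorithm computes $\nu$ and applies $\psi\mapsto Q_\psi(\sigma)\psi$ up to $\nu$ times, starting from $\varphi$. It answers ``finite'' if it reaches zero. It answers ``infinite'' if it does not, or if some $z(\psi)$ on the way, including $z(\varphi)$, is not admissible. Every step terminates in all cases. If $\dim V<\infty$, zero is reached. Conversely, reaching zero exhibits a nonzero polynomial in $\sigma$ that kills $\varphi$.
\end{proof}

\section{From One Orbit to All Noise Sequences}
\label{sec:all}

Let $A\subset\C[x]$ be the algebra generated by $W$. It is defined over a number field, but it need not be finitely generated. In this section, an \emph{operator} is a $\C$-algebra endomorphism of $A$. Its \emph{rank} is the transcendence degree of its image. Each $z\in Z$ gives an operator $z^*\varphi=\varphi\circ z$. Products of these, including the identity, are called \emph{words}.

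\subsection{Interpolated Iterates}

Let $g$ be a locally finite operator, and let $\Lambda(g)$ be the group generated by its nonzero eigenvalues. This group is finitely generated. Indeed, the field generated by the corresponding eigenvectors is generated by finitely many of them. Any other such eigenvector $\psi$ satisfies $\psi Q_1=Q_2$, where $Q_1,Q_2\neq0$ are polynomials in these. Comparing eigencomponents puts its eigenvalue in the group generated by theirs.

For $\varphi\in A$ and large $t$, write $g^t\varphi=\sum\gamma_{\lambda,m}t^m\lambda^t$. For a character $\chi\colon\Lambda(g)\to\C^*$ and $\tau\in\C$, define
\begin{equation}\label{eq:interp}
g^{\chi,\tau}\varphi=\sum\gamma_{\lambda,m}\,\tau^m\chi(\lambda).
\end{equation}
This is an operator, because closed forms multiply. It vanishes on the generalized kernel of $g$, and equals $\chi(\lambda)\exp(\tau\log(g/\lambda))$ on the generalized eigenspace of $\lambda\ne0$.

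These operators form an algebraic group $\GG(g)$, the image of $\operatorname{Hom}(\Lambda(g),\C^*)\times\C$. It is connected if $\Lambda(g)$ is torsion-free. We write $g^-$ for the element with $\chi(\lambda)=\lambda^{-1}$ and $\tau=-1$. The identity of $\GG(g)$ is the projection $gg^-$, whose kernel is the generalized kernel of $g$.

Let $H$ be the smallest monoid of operators that contains the words and contains $\GG(g)$ for each of its locally finite elements $g$.

\begin{prop}\label{prop:hull}
The space $W$ is finite-dimensional if and only if every element of $H$ is locally finite.
\end{prop}

Every element of $H$ preserves $W$, and $W$ generates $A$. This gives the ``only if'' part. Until the end of Section~\ref{sec:semigroups}, we assume that all elements of $H$ are locally finite, and we prove the converse.

A \emph{family} consists of an affine variety $T$, possibly reducible, and a homomorphism $A\to A\otimes\C[T]$ whose specializations $g_s$, $s\in T$, all lie in $H$. A set of operators is \emph{confined} if it lies among the specializations of one family. The sets $\{z^*:z\in Z\}$ and $\GG(g)$ are confined, and so are finite unions and products of confined sets. It suffices to show that the set of all words is confined.

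For every family and every $\varphi\in A$,
\begin{equation}\label{eq:baire}
\dim\spn\{g_s^t\varphi:s\in T,\ t\in\N\}<\infty.
\end{equation}
Indeed, $T$ is the increasing union of the closed sets $\{s:\deg g_s^t\varphi\le j\text{ for all }t\}$. Since $\C$ is uncountable, one of them equals $T$.

\subsection{Lie Algebras}

\begin{lemma}\label{lem:lie}
Let $K$ be a finitely generated field over $\C$, and let $L$ be a finitely generated Lie algebra of $\C$-derivations of $K$. If $\ad\delta$ is locally finite on $L$ for all $\delta\in L$, then $\dim L<\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: every subalgebra $Q$ of finite codimension is finitely generated.} Let $\epsilon_1,\dots,\epsilon_s$ span a generating subspace $L^1$ with $L^1+Q=L$. Let $L^j$ be the span of their brackets of length at most $j$. The space
\[
U=\sum_{a\in\N^s}(\ad\epsilon_1)^{a_1}\cdots(\ad\epsilon_s)^{a_s}L^2
\]
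is finite-dimensional. Let $Q_0$ be the subalgebra generated by $U\cap Q$, so that $L^2\subset U\subset L^1+Q_0$.

Assume $L^j\subset L^1+Q_0$ for some $j\ge2$. Modulo $L^j$, the space $L^{j+1}$ is spanned by the elements $\ad\epsilon_{i_1}\cdots\ad\epsilon_{i_{j-1}}[\epsilon,\epsilon']$ with $\epsilon,\epsilon'\in L^1$. These lie in $U$ if the indices are in order. Swapping two adjacent factors changes such an element by a sum of brackets $[y,y']$ with $y\in L^a$, $y'\in L^b$, $a,b\ge2$, and $a+b=j+1$. Write $y=v+q$ and $y'=v'+q'$ with $v,v'\in L^1$ and $q,q'\in Q_0$. Then $q\in L^a$, so
\[
[y,y']=[v,y']+[q,v']+[q,q']\in L^j+Q_0.
\]
By induction, $L=L^1+Q_0$. Since $L^1\cap Q\subset Q_0$, we get $Q=Q_0$.

\emph{Step 2: some subalgebra of finite codimension is solvable.} Take generators of $K$, and invert a common denominator of their images under the generators of $L$. This gives an $L$-stable algebra $R$ with fraction field $K$ and finitely many generators, say $m$. Fix a maximal ideal $\mm$ and put $L_j=\{\delta\in L:\delta R\subset\mm^{j+1}\}$. Then $L_1$ has finite codimension, $[L_1,L_j]\subset L_{j+1}$, and $\bigcap_j L_j=0$. For $\delta\in L_1$, the locally finite map $\ad\delta$ is therefore locally nilpotent on $L_1$.

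For any maximal ideal $\mathfrak n$, the subalgebra $P_{\mathfrak n}=\{\delta\in L_1:\delta R\subset\mathfrak n\}$ has codimension at most $m$ in $L_1$. A proper subalgebra $P\subset L_1$ of finite codimension acts nilpotently on $L_1/P$. By Engel's theorem, it is an ideal of codimension one in a larger subalgebra. Starting from $P_{\mathfrak n}$, we reach $L_1$ in at most $m$ such steps. So the $m$th derived algebra of $L_1$ lies in every $P_{\mathfrak n}$, and hence is zero.

\emph{Step 3.} By Step 1, $L_1$ is finitely generated, so $[L_1,L_1]$ has finite codimension. Repeating this along the derived series shows that $0$ has finite codimension.
\end{proof}

\subsection{Groups}

Let $H_0\subset H$ be the smallest monoid that contains the words and is closed under $g\mapsto g^-$. Fix an idempotent $e\in H_0$ of rank $r$, and put
\[
G=\{g\in eHe:\rk g=r\}.
\]
An element $g\in G$ is injective and locally finite on $e(A)$, hence bijective there. So $G$ is a group with identity $e$ and inverse $g^-$, and $g\in\GG(g)\subset G$. Let $\xi_1,\dots,\xi_m\in e(A)$ generate the fraction field of $e(A)$. Elements of $G$, and derivations of $e(A)$, are determined by their values on the $\xi_i$.

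\begin{lemma}\label{lem:connected}
Let $U\subset G$ be confined, with $\Lambda(g)$ torsion-free for all $g\in U$. Then the group $G_U$ generated by the $\GG(g)$, $g\in U$, is confined. It acts as a closed subgroup of $\mathrm{GL}(V)$ on some finite-dimensional $V\subset e(A)$ containing the $\xi_i$.
\end{lemma}

\begin{proof}
The Lie algebra of $\GG(g)$ consists of derivations $\delta$ of $e(A)$ with $\delta\xi_i\in\spn\{g^t\xi_i\}$. By \eqref{eq:baire}, these derivations span a finite-dimensional space as $g$ ranges over $U$. Let $L$ be the Lie algebra they generate.

Call $\delta$ \emph{tangent} if some finite product $\gamma(s)$ of $\C[[s]]$-points of the groups $\GG(g)$ equals $1+s^a\delta+O(s^{a+1})$ for some $a\ge1$. The generators of $L$ are tangent. Tangent derivations are closed under scalars, sums, and brackets: use rescalings of $s$, substitutions $s\mapsto s^b$, products, and commutators. So every $\delta\in L$ is tangent.

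Apply \eqref{eq:baire} to the product of the groups occurring in $\gamma(s)$. For $\varphi\in e(A)$, it gives a finite-dimensional space $V_\varphi$ with $\gamma(s)^t\varphi\in V_\varphi\otimes\C[[s]]$ for all $t$. Reducing $s^{-aj}(\gamma(s)-1)^j\varphi$ modulo $s$ gives $\delta^j\varphi\in V_\varphi$. Thus $\delta$ is locally finite. So is $\ad\delta$, because $((\ad\delta)^j\delta')\xi_i$ is a linear combination of the elements $\delta^a\delta'\delta^b\xi_i$.

By Lemma~\ref{lem:lie}, $L$ is finite-dimensional. By the Poincar\'e--Birkhoff--Witt theorem, the $\xi_i$ lie in a finite-dimensional $L$-stable space $V$. The connected groups $\GG(g)$ preserve $V$, and $G_U$ acts faithfully on it. A subgroup of $\mathrm{GL}(V)$ generated by connected closed subgroups is closed and is a finite product of them (Borel, 1991, Proposition~2.2).
\end{proof}

\begin{lemma}\label{lem:fg}
A group $\Gamma$ generated by finitely many elements of $G\cap H_0$ is confined.
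\end{lemma}

\begin{proof}
We find a subgroup $\Gamma'$ of finite index such that $\Lambda(\gamma)$ is torsion-free for all $\gamma\in\Gamma'$. Then $\Gamma'$ is finitely generated, and Lemma~\ref{lem:connected} applies to its generators. Hence $\Gamma'$ and its finitely many cosets are confined.

The generators of $\Gamma$ and their inverses are built from finitely many $z\in Z$ by products and finitely many operations $g\mapsto g^-$. Let $F$ be a finitely generated field over which $A$ and these $z$ are defined, and which contains these groups $\Lambda(g)$. By Cassels (1976), for infinitely many primes $p$, such a field embeds in $\Q_p$ so that finitely many prescribed nonzero elements become units. We choose $p$ odd, with the coefficients of the $z$ in $\Z_p$ and the groups $\Lambda(g)$ in $\Z_p^*$.

Let $\mathcal A$ be the set of maps $\Z_p^n\to\Z_p^n$ given on each residue class $a+p\Z_p^n$ by power series in $x-a$ with coefficients in $\Z_p$. It is a compact semigroup under uniform convergence. We say that $\pi\in\mathcal A$ \emph{represents} an operator $g$ defined over $F$ if $g\varphi=\varphi\circ\pi$ on $\Z_p^n$ for all $\varphi\in A\cap F[x]$.

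The chosen $z^*$ are represented, and so are products of represented operators. Suppose $\pi$ represents $g$ and $\Lambda(g)\subset F\cap\Z_p^*$. The closed form shows that $g^{j!-1}\varphi\to g^-\varphi$ $p$-adically. So any limit point of the iterates $\pi^{j!-1}$ represents $g^-$. Hence all elements of $\Gamma$ are represented.

Let $\Sigma$ be the set of pairs $(\gamma,\bar\pi)$, where $\pi$ represents $\gamma\in\Gamma$ and $\bar\pi$ is the induced self-map of $(\Z/p^2)^n$. It is a semigroup, with reversed composition in the second entry. Its second projection $\bar\Sigma$ is finite. Choose an idempotent $\varepsilon$ in the minimal ideal of $\bar\Sigma$, so that $G_0=\varepsilon\bar\Sigma\varepsilon$ is a finite group. The semigroup $\Sigma\cap(\Gamma\times G_0)$ still projects onto $\Gamma$. It is a group, since its elements over the identity of $\Gamma$ have finite order. Therefore $\Gamma'=\{\gamma:(\gamma,\varepsilon)\in\Sigma\}$ is a subgroup of finite index.

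Let $\gamma\in\Gamma'$ be represented by $\pi$ with $\bar\pi=\varepsilon$, and put $a=\pi(0)$. Since $\varepsilon$ is idempotent,
\[
\pi(a+py)=a+pQ(y),\qquad Q(y)\equiv Jy,\qquad J^2\equiv J\pmod p,
\]
for a convergent power series map $Q$ and a matrix $J$ over $\Z_p$. Thus $Q\circ Q\equiv Q$ coefficientwise modulo $p$.

Let $\gamma\varphi=\lambda\varphi$ with $\lambda\ne0$ and $0\ne\varphi\in\overline F[x]\subset\overline\Q_p[x]$. Then $\tilde\varphi(y)=\varphi(a+py)$ satisfies $\tilde\varphi\circ Q=\lambda\tilde\varphi$. In the Gauss norm,
\[
|\lambda^2-\lambda|\,\|\tilde\varphi\|=\|\tilde\varphi\circ Q\circ Q-\tilde\varphi\circ Q\|\le|p|\,\|\tilde\varphi\|.
\]
Both $\gamma$ and $\gamma^{-1}$ are represented, so neither increases the supremum norm on $\Z_p^n$. Hence $|\lambda|=1$ and $|\lambda-1|\le|p|$. For odd $p$, this disc is a torsion-free group.
\end{proof}

\begin{lemma}\label{lem:group}
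The group generated by a confined set $X\subset G\cap H_0$ is confined.
\end{lemma}

\begin{proof}
Take a family containing $X$, and replace $T$ by the closure of the parameters of elements of $X$. Then $g_s=eg_se$ for all $s\in T$. In each irreducible component $T_i$, choose $s_i$ with $g_i:=g_{s_i}\in X$. The group $\Gamma$ generated by the $g_i$ is confined by Lemma~\ref{lem:fg}.

All these data are defined over a countable algebraically closed field $k_0$. Let $s\in T_i$ be generic over $k_0$. Having rank at least $r$ is an open condition, by the Jacobian criterion, so $g=g_sg_i^{-1}$ lies in $G$.

We claim that $\Lambda(g)$ is torsion-free. Choose a valuation ring of $\C$ that contains $k_0$ and specializes $s$ to $s_i$. In a basis of $A$ defined over $k_0$, the matrix of $g$ is integral and congruent to that of $e$. Scale an eigenvector $\varphi$ with eigenvalue $\lambda\ne0$ to be integral with nonzero reduction. Then $\lambda\varphi=g\varphi\equiv e\varphi=\varphi$, so $\lambda\equiv1$. The residue characteristic is zero, so the claim follows.

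Let $U$ consist of the $\Gamma$-conjugates of all these $g$. It is confined, so Lemma~\ref{lem:connected} gives a confined group $G_U$, normalized by $\Gamma$, and a space $V$. Generic points are dense in $T_i$. So if $g_s\in X$ and $s\in T_i$, then $g_sg_i^{-1}$ preserves $V$, and its restriction lies in the closed subgroup $G_U|_V$ of $\mathrm{GL}(V)$. As $V$ contains the $\xi_j$, we get $g_sg_i^{-1}\in G_U$. Thus $X$ lies in the confined group $G_U\Gamma$.
\end{proof}

\subsection{Semigroups}
\label{sec:semigroups}

\begin{proof}[Proof of Proposition~\ref{prop:hull}]
We show by downward induction on $r$ that the words of rank at least $r$ form a confined set. There are none for $r=n+1$. Assume the claim for $r+1$.

Let $\BB$ be the set of words of rank $r$ of the form $z^*w$, where $w$ is empty or has rank above $r$. It is confined. By repeatedly removing a shortest nonempty right factor of rank $r$, we can write any word of rank $r$ as $wb_l\cdots b_1$. Here $b_i\in\BB$, and $w$ is again empty or of rank above $r$.

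For $a,b\in\BB$, draw an edge $a\to b$ if $\rk(ba)=r$, that is, if $b$ is injective on $a(A)$. A product $b_l\cdots b_1$ has rank $r$ exactly when $b_1\to\dots\to b_l$ is a path, and its kernel is then $\ker b_1$. We must show that products along paths form a confined set.

\emph{Bounds on the graph.} Take a family $T$ containing $\BB$, and choose a parameter for each element of $\BB$. The condition $\rk(g_{s'}g_s)<r$ is closed in $T\times T$. It is therefore given by finitely many equations $\sum_{i=1}^M\alpha_i(s)\beta_{ij}(s')=0$. So there are vectors $\alpha(a)\in\C^M$ and subspaces $N_b\subset\C^M$ such that $a\to b$ if and only if $\alpha(a)\notin N_b$. It follows that
\begin{equation}\label{eq:tri}
a_i\to b_i\ \ (1\le i\le l)\quad\text{and}\quad a_i\not\to b_j\ \ (i<j)\qquad\Longrightarrow\qquad l\le M,
\end{equation}
because the $\alpha(a_i)$ are then linearly independent. We draw three conclusions, in which ``component'' means strongly connected component.
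\begin{enumerate}
\item A shortest nonempty path between two vertices has at most $M$ edges. Apply \eqref{eq:tri} to its edges.
\item At most $M$ components contain an edge. Choose one edge in each, and list the components in reverse topological order.
\item A path changes component at most $2M$ times. Take every second edge at which it does so, in reverse order.
\end{enumerate}
By the last two statements, it suffices to treat paths within one component that contains an edge.

\emph{Paths within a component.} Fix a vertex $a$ of the component. For a cycle $a=a_0\to\dots\to a_l=a$, call $w=a_{l-1}\cdots a_0$ its cycle product. All positive powers of $w$ have kernel $\ker a$. Fix one cycle product $w_0$ and put $e=w_0w_0^-\in H_0$. Then $\ker e=\ker a$ and $\rk e=r$.

For any cycle product $w$, we have $we=w$, and $e$ is injective on $w(A)$. So $ew$ belongs to the group $G$ attached to $e$. Let $\Gamma$ be generated by the elements $ew$ for cycles of length at most $2M+1$. By Lemma~\ref{lem:group}, $\Gamma$ is confined.

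For each vertex $b$ of the component, choose nonempty paths from $a$ to $b$ and from $b$ to $a$, each with at most $M$ edges. Let $u_b$ and $v_b$ be the products along them, with the last vertex omitted. Put $\hat v_b=(ev_bu_b)^{-1}v_b\in\Gamma v_b$. Then
\[
\hat v_bu_b=e,\qquad e\hat v_b=\hat v_b,\qquad\ker\hat v_b=\ker b.
\]
So $\varphi-u_b\hat v_b\varphi\in\ker b$ for every $\varphi$, which means $b=bu_b\hat v_b$. For a path $b_1\to\dots\to b_l$ in the component, we obtain
\[
b_l\cdots b_1=b_lu_{b_l}\,(\hat v_{b_l}b_{l-1}u_{b_{l-1}})\cdots(\hat v_{b_2}b_1u_{b_1})\,\hat v_{b_1}.
\]
Each parenthesis lies in $\Gamma$, since $v_{b_{i+1}}b_iu_{b_i}$ is a cycle product of length at most $2M+1$. The whole product thus consists of one element of $\Gamma$ and at most $2M+1$ elements of $\BB$. Such products form a confined set.
\end{proof}

\subsection{The Decision Procedure}

The lattice of multiplicative relations among finitely many elements of $k^*$ is computable. For algebraic numbers, this follows from Masser (1988); see also Derksen et al.\ (2005). In general, enumerate the specializations to $\overline\Q^{\,*}$ over $\overline\Q$ and intersect their relation lattices, until a basis of the intersection consists of true relations. This terminates. Indeed, roots of unity are unchanged by specialization, while a product of infinite order keeps infinite order under some specialization, which lowers the rank of the intersection.

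\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run two searches in parallel.

The first computes $W_0=\spn\{h_i\}$ and $W_{j+1}=W_j+\spn\{\varphi\circ z:\varphi\in W_j,\ z\in Z\}$. This is linear algebra modulo the radical ideal of $Z$. If $W_{j+1}=W_j$, it returns a basis of $W=W_j$. It halts exactly when $\dim W<\infty$.

The second enumerates expressions built from operators $z^*$, with $z\in Z(k)$, by products and operations $g\mapsto g^{\chi,\tau}$. Here $\tau\in k$, and $\chi$ is a finite assignment $\lambda_i\mapsto\chi_i$ in $k^*$ that respects all multiplicative relations. To evaluate $g^{\chi,\tau}\varphi$, compute $g^j\varphi$ until a linear dependence appears. Then find the closed form, express its eigenvalues through the $\lambda_i$ by search, and apply \eqref{eq:interp}. This evaluation may fail to terminate, so all computations are interleaved. For each expression, and each element of a computed basis of each $W_j$, run the test of Proposition~\ref{prop:orbit}. Report $\dim W=\infty$ as soon as one test answers ``infinite''.

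Suppose $\dim W<\infty$. Every allowed $\chi$ extends to a character of $\C^*$, and all elements of $H$ are locally finite. So each expression agrees with an element of $H$ wherever its evaluation terminates, and no test answers ``infinite''.

Suppose $\dim W=\infty$. By Proposition~\ref{prop:hull}, some $g\in H$ is not locally finite. Since $W$ generates $A$, some basis element of some $W_j$ has an infinite-dimensional orbit under $g$. The construction of $g$ involves only finitely many complex numbers, because all groups $\Lambda(\cdot)$ are finitely generated. An automorphism of $\C$ over $\overline\Q$ moves these numbers into $k$. It preserves $W$, $H$, and the dimensions of orbits. We obtain an enumerated expression whose evaluations all terminate and for which a test answers ``infinite''.

Thus exactly one search halts, and its answer is correct. The statements about moments follow from Proposition~\ref{prop:W}.
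\end{proof}

\section{Undecidability for the Mean Alone}
\label{sec:mean}

Without the covariance, contributions from different noise values can cancel. We use this cancellation to decrement counters stored in the exponents of monomials. Benedikt et al.\ (2017) used reset counters, stored as values, to prove lower bounds for polynomial automata.

A \emph{reset machine} has finitely many control states and finitely many counters in $\N$. Each transition $(q,\mathrm{op},q')$ increments a counter, decrements a nonzero counter, or resets a counter to zero. The machine starts in a state $q_0$ with all counters zero. These machines are the control-state form of reset Petri nets. It is undecidable whether the set of reachable configurations is finite, whereas reachability of a control state is decidable (Dufourd et al., 1998).

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Take a reset machine and delete its unreachable control states. Introduce a state variable $v_i$ for each counter and $y_q$ for each control state. For each transition from $q$ to $q'$ acting on counter $i$, put the following maps on the list:
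\[
\begin{array}{lll}
\text{increment:}& y_q\leftarrow v_iy_{q'};&\\
\text{reset:}& y_q\leftarrow y_{q'},& v_i\leftarrow1;\\
\text{decrement, first map:}& y_q\leftarrow y_{q'},& v_i\leftarrow(v_i+1)/2;\\
\text{decrement, second map:}& y_q\leftarrow-y_{q'},& v_i\leftarrow v_i/2.
\end{array}
\]
In each map, all other $y$-variables become zero and all other $v$-variables are unchanged. These maps have degree at most two and preserve the cube.

Encode a configuration $(q,c)$ by the monomial $y_qv^c$. Maps of transitions that do not leave $q$ send it to zero. An increment or reset leaving $q$ sends it to the monomial of the successor configuration. The two maps of a decrement together contribute
\[
y_{q'}\,2^{-c_i}\bigl((v_i+1)^{c_i}-v_i^{c_i}\bigr)\prod_{j\ne i}v_j^{c_j}.
\]
This is zero if $c_i=0$. Otherwise it has nonnegative coefficients and contains the successor monomial, and its other monomials have a smaller exponent of $v_i$.

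Transitions are monotone in the counters. By induction, $\PP^ty_q$ has nonnegative coefficients and contains the monomial of every configuration reachable from $(q,0)$ in $t$ steps. Moreover, each of its monomials divides the monomial of such a configuration. Thus $\sup_t\deg\PP^ty_q<\infty$ exactly when finitely many configurations are reachable from $(q,0)$. Taking $h=y_{q_0}$ proves the claim for one coordinate.

Every control state is reachable. So if finitely many configurations are reachable from $(q_0,0)$, monotonicity gives the same for every $(q,0)$. Also $\deg\PP^tv_i\le1$. This proves the claim for the whole state.
\end{proof}

In particular, no computable function of the system bounds the least truncation limit that is exact for the mean, among systems that have one. Such a bound would reduce the question to finite linear algebra.

\section{Examples}
\label{sec:examples}

\subsection{Exact Propagation with Nonlinear Feedback}

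Let $w_1,w_2$ be independent uniform noises, put $q=x_2+x_1^2$, and consider
\[
x_1\leftarrow q+w_1,\qquad x_2\leftarrow x_1-q^2+w_2.
\]
Each variable depends nonlinearly on itself, so conditions based on acyclic dependencies do not apply. However, $q$ is updated to $x_1+2w_1q+w_1^2+w_2$. Hence the polynomials of degree at most two in $(x_1,q)$ form an invariant space, which contains $x_1$ and $x_2$.

For the whole state we get $d_W=4$, so the least exact truncation limit is $8$. For the output $h=x_1$ we get $W=\spn\{1,x_1,q\}$, and the least limit is $4$.

\subsection{Failure of Exact Propagation}

For $x\leftarrow x/2+wx^2$, with $w=\pm1$ equally likely, the mean is $2^{-t}x_0$. The degree of $x(t)$ in $x_0$ is $2^t$, so no finite linear recursion gives the second moment. The stochastic logistic map of Pruekprasert et al.\ (2020) has the same degree growth. By Proposition~\ref{prop:W}, no choice of observables propagates its mean and variance exactly.

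\subsection{A Polynomial for the Limits}

To illustrate Section~\ref{sec:orbit}, take $\sigma x=x+1$ and $\varphi=x$. For $\lambda=1$, we have $z=z(\varphi,1)=t/x$ and $\theta z=t(x-t)/(x(x+1))$. The identity
\[
z(1-z)=(1+z/t)\,\theta z
\]
shows that we may take $q_z(X)=X(1-X)$. The leading power of $t$ must therefore be $0$ or $1$. This agrees with $\sigma^tx=x+t$, and was found without solving the recurrence.

\section{Conclusion}
\label{sec:conclusion}

For stochastic polynomial systems with i.i.d.\ coefficients, finite moments, and algebraic data, we have shown how to decide whether a finite linear recursion gives the mean and covariance of an output exactly, at all times and from all initial states. When one does, truncated Carleman linearization is exact, and its least sufficient limit can be computed. For the mean alone, the question is undecidable.

Our procedure uses unbounded searches, and its complexity remains open. We have also not treated exactness from a single prescribed initial state, where further cancellations can occur.

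\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Amerik, E. (2011). Existence of non-preperiodic algebraic points for a rational self-map of infinite order. \emph{Math. Res. Lett.}, 18, 251--256.
\item Amrollahi, D., Bartocci, E., Kenison, G., Kov\'acs, L., Moosbrugger, M., and Stankovi\v{c}, M. (2023). (Un)Solvable loop analysis. arXiv:2306.01597.
\item Bartocci, E., Kov\'acs, L., and Stankovi\v{c}, M. (2019). Automatic generation of moment-based invariants for prob-solvable loops. In \emph{Proc. ATVA}.
\item Bass, H. and Lubotzky, A. (1983). Automorphisms of groups and of schemes of finite type. \emph{Israel J. Math.}, 44, 1--22.
\item Belabbas, M.A. (2026). Rigidity for Lie algebras of locally finite derivations. arXiv:2608.12567.
\item Benedikt, M., Duff, T., Sharad, A., and Worrell, J. (2017). Polynomial automata: Zeroness and applications. In \emph{Proc. LICS}.
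\item Bezushchak, O., Petravchuk, A., and Zelmanov, E. (2024). Automorphisms and derivations of affine commutative and PI-algebras. \emph{Trans. Amer. Math. Soc.}, 377. arXiv:2211.10781.
\item Borel, A. (1991). \emph{Linear Algebraic Groups}, 2nd edition. Springer.
\item Cassels, J.W.S. (1976). An embedding theorem for fields. \emph{Bull. Austral. Math. Soc.}, 14, 193--198.
\item Derksen, H., Jeandel, E., and Koiran, P. (2005). Quantum automata and algebraic groups. \emph{J. Symbolic Comput.}, 39, 357--371.
\item Dufourd, C., Finkel, A., and Schnoebelen, P. (1998). Reset nets between decidability and undecidability. In \emph{Proc. ICALP}, 103--115.
\item Feng, S., An, J., Zhan, N., and Xu, F. (2026). Exact moment estimation of stochastic differential dynamics. arXiv:2603.02696.
\item Furter, J.-P. (1999). On the degree of iterates of automorphisms of the affine plane. \emph{Manuscripta Math.}, 98, 183--193.
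\item Furter, J.-P. and Maubach, S. (2007). Locally finite polynomial endomorphisms. \emph{J. Pure Appl. Algebra}, 211, 445--458.
\item Hrushovski, E. (2004). The elementary theory of the Frobenius automorphisms. arXiv:math/0406514.
\item Hrushovski, E., Ouaknine, J., Pouly, A., and Worrell, J. (2018). Polynomial invariants for affine programs. In \emph{Proc. LICS}. arXiv:1802.01810.
\item Jasour, A., Wang, A., and Williams, B.C. (2021). Moment-based exact uncertainty propagation through nonlinear stochastic autonomous systems. arXiv:2101.12490.
\item Kraft, H. and Zaidenberg, M. (2024). Algebraically generated groups and their Lie algebras. \emph{J. Lond. Math. Soc.}, 109, e12866.
\item Kurdyka, K., Orro, P., and Simon, S. (2000). Semialgebraic Sard theorem for generalized critical values. \emph{J. Differential Geom.}, 56, 67--92.
\item Masser, D.W. (1988). Linear relations on algebraic groups. In \emph{New Advances in Transcendence Theory}, 248--262. Cambridge University Press.
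\item Moosbrugger, M., Stankovi\v{c}, M., Bartocci, E., and Kov\'acs, L. (2022). This is the moment for probabilistic loops. \emph{Proc. ACM Program. Lang.}, 6(OOPSLA2).
\item Pruekprasert, S., Takisaka, T., Eberhart, C., Cetinkaya, A., and Dubut, J. (2020). Moment propagation of discrete-time stochastic polynomial systems using truncated Carleman linearization. In \emph{Proc. IFAC World Congress}. arXiv:1911.12683.
\item Pruekprasert, S., Dubut, J., Takisaka, T., Eberhart, C., and Cetinkaya, A. (2024). Moment propagation of polynomial systems through Carleman linearization for probabilistic safety analysis. \emph{Automatica}, 160. arXiv:2201.08648.
\item Sontag, E.D. (1979). \emph{Polynomial Response Maps}. Springer.
\item Sontag, E.D. (2026). Discrete-time polynomial systems with inputs and outputs: Structure, reachability, observability, and minimal realizations. arXiv:2609.36423.
\item The Stacks Project Authors. \emph{The Stacks Project}. stacks.math.columbia.edu.
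\item Varshavsky, Y. (2018). Intersection of a correspondence with a graph of Frobenius. \emph{J. Algebraic Geom.}, 27, 1--20.
\end{list}

\end{document}
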